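\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsbsy}

\def \s {\mathbf{s}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \bS {\mathbf{S}}
\def \bX {\mathbf{X}}
\def \bY {\mathbf{Y}}
\def \bB {\mathbf{B}}
\def \bU {\mathbf{U}}
\def \bK {\mathbf{K}}
\def \bV {\mathbf{V}}
\def \bH {\mathbf{H}}
\def \bI {\mathbf{I}}
\def \E {\mathbb{E}}
\def \ind {\mathbf{1}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{myDef}{Definition}
\newtheorem{myTheorem}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myCoro}{Corollary}

\begin{document}

\title{Performance Limits to All Orders\\for Noisy Multi-Measurement Vector Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-measurement vector (MMV) problem, several signals of length $N$ with a common support are estimated from noisy linear measurements. Zhu, Baron, and Krzakala found by replica analysis that independent and identical Gaussian measurement matrices lead to the same limiting free energy and minimum mean squared error (MMSE). They suspected that higher order terms could distinguish the two settings. We prove that the free energy and the MMSE have asymptotic expansions to all orders in $1/N$, and we give the first correction of each in closed form. The result covers both settings and the correlated matrices between them. It holds whenever the replica free energy has a unique non-degenerate global maximum, which is the case for almost every measurement rate at every noise level.

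The two settings separate at the first correction. For Bernoulli-Gaussian signals, independent matrices provide more mutual information than identical ones, by an explicit constant. The MMSE's differ at order exactly $1/N$ for almost all parameters, and either setting can have the smaller MMSE.
\end{abstract}

\section{Introduction}

Compressed sensing (CS)~\cite{Candes,Donoho} recovers a sparse vector from fewer linear measurements than unknowns. When several sensors observe signals with a common support, they can share the cost of finding it~\cite{Duarte}. The resulting estimation task is the multi-measurement vector (MMV) problem~\cite{Cotter}. A basic design question is whether the sensors should use different measurement matrices (MMV-1) or the same one (MMV-2).

Zhu, Baron, and Krzakala~\cite{ZBK} addressed this question with the non-rigorous replica method. Their Theorem~1 gives a single limiting free energy for both settings, and hence a single limiting minimum mean squared error (MMSE). Their Remark~1 raises the possibility of a difference in higher order terms. Hannak et al.~\cite{Hannak} extended the calculation to anisotropic models. Such limits are now well understood mathematically. The formula for a single measurement vector (SMV) was proved by Barbier et al.~\cite{BMDK} and by Reeves and Pfister~\cite{RP}, and was extended to nonlinear channels in~\cite{GLM}. Aubin et al.~\cite{Aubin} treated several signals with a shared matrix, under a technical assumption that, as they note, later methods~\cite{BR} can circumvent. These results identify the leading term, on which MMV-1 and MMV-2 agree.

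Less is known about corrections. For Gaussian signals, the first one can be obtained from random matrix theory~\cite{BS}. The closest work for non-Gaussian signals is that of El Alaoui, Krzakala, and Jordan~\cite{EKJ}, who found the first correction to the free energy of the spiked Wigner model with a bounded prior. We follow their plan of combining an interpolation in the style of Guerra and Toninelli~\cite{GT} with Talagrand's cavity method~\cite{Talagrand}. Bardina et al.~\cite{Bardina} used the cavity method to expand overlap moments of the Sherrington-Kirkpatrick model to all orders at high temperature. We know of no corresponding result for CS with a non-Gaussian prior, even for the first correction in SMV.

This paper makes three contributions. First, we strengthen Theorem~1 of~\cite{ZBK} to a rigorous expansion of the free energy and the MMSE to all orders in $1/N$. No high-noise condition is needed, and the free energy may have several local maxima. Second, we evaluate the first corrections. Third, we confirm the suspicion in~\cite[Remark~1]{ZBK} about higher order terms, and show that neither setting has a uniformly smaller MMSE. Our proof also rederives the leading term, because it needs a rate of convergence; the novelty lies in the corrections.

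Section~\ref{sec:model} defines the models and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the concentration lemma on which they rest. The two settings are compared in Section~\ref{sec:compare}, and Section~\ref{sec:conclusion} concludes. The expansion is derived in the Appendix.

{\bf Notations:} Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $g(x)=x-1-\log x$. We write $X=O_*(a_N)$ if $(\E|X|^p)^{1/p}\le C_pa_N$ for every $p\ge1$. In an inequality, $O_*(a_N)$ stands for some such variable. Constants may depend on the number of signals, the prior, and the stated parameter range, but not on $N$.

\section{Signal and Measurement Models}\label{sec:model}

{\bf Signal model}: Fix $J\ge1$. The signals are the columns of $\bS\in\mathbb{R}^{N\times J}$. Its rows $\s_l$, the super symbols, are independent with law $P$. We assume that $P$ is invariant under permutations and sign changes of the coordinates, that $\E\exp(c\|\s_l\|^2)<\infty$ for some $c>0$, and that $\rho=\E s_{l1}^2>0$. The main example is the Bernoulli-Gaussian prior of~\cite{ZBK},
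\begin{equation}\label{eq:BG}
P=\rho\,\mathcal{N}(0,\bI_J)+(1-\rho)\delta_0 .
\end{equation}

{\bf Measurement models}: The estimator knows the matrices and observes
\begin{equation}\label{eq:model}
y_{\mu j}=\sum_{l=1}^N F^j_{\mu l}s_{lj}+z_{\mu j},\qquad \mu\le M,\ j\le J,
\end{equation}
with independent noise $z_{\mu j}\sim\mathcal{N}(0,\Delta)$. The measurement rate is $R=M/N$.

\begin{myDef}[Matrix correlation]
Fix $r\in[0,1]$, and let $r_{jj}=1$ and $r_{jk}=r$ for $j\ne k$. The vectors $(F^1_{\mu l},\dots,F^J_{\mu l})$ are independent centered Gaussians with covariance $(r_{jk}/N)$. MMV-1 is the case $r=0$, and MMV-2 is the case $r=1$.
\end{myDef}

The proofs also use a side channel $\widetilde\y_l=\sqrt h\,\s_l+\widetilde\z_l$, with $h\ge0$ and standard Gaussian noise. Let $I(M,h)$ be the mutual information between $\bS$ and all observations, given the matrices, and let $D(M,h)$ be the MMSE per entry. The quantities of interest are $I_N=I(M,0)$ and $D_N=D(M,0)$. The function $D$ takes values in $[0,\rho]$ and is nonincreasing in both arguments. The I-MMSE identity~\cite{GSV} states that $\partial_hI=NJD/2$. By symmetry, the error covariance matrix of a super symbol is $D\bI_J$.

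\section{Finite-Length Analyses for MMV Settings}\label{sec:main}

\subsection{Single-letter channel and free energy}

Consider one super symbol observed as $\sqrt\gamma\,\s+\widetilde\z$. Let $i(\gamma)$ be the mutual information, $\bV$ the posterior covariance matrix, and $\mmse(\gamma)=\E V_{11}$. Define $J\times J$ matrices, depending on $\gamma$, by
\[
B_{jk}=\E V_{jk}^2,\qquad U_{jk}=\operatorname{Cov}(V_{jj},V_{kk}),\qquad K_{jk}=\E\operatorname{cum}(s_j,s_j,s_k,s_k),
\]
where cum is the joint cumulant under the posterior. For $J\ge2$, put $\omega=\E[V_{11}V_{22}+V_{12}^2]$. These functions are smooth in $\gamma\ge0$, with $i'=\frac J2\mmse$ and $\mmse'=-\sum_kB_{1k}$. For $E\in[0,\rho]$, let
\begin{equation}\label{eq:Psi}
\Psi(E)=i\Big(h+\frac{R}{\Delta+E}\Big)+\frac{JR}{2}\,g\Big(\frac{\Delta}{\Delta+E}\Big).
\end{equation}
The finite-length free energy of~\cite{ZBK} equals $-I_N/N-\frac{JR}2\log(2\pi e\Delta)$. The function in Theorem~1 of that paper equals $-\Psi(E)-\frac{JR}2\log(2\pi e\Delta)$ at $h=0$. We may therefore state everything in terms of $I_N$ and $\Psi$.

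Differentiation gives
\[
\Psi'(E)=\frac{JR}{2(\Delta+E)^2}\Big[E-\mmse\Big(h+\frac R{\Delta+E}\Big)\Big].
\]
For $R>0$, every minimizer $E_0$ is thus interior and satisfies $E_0=\mmse(\gamma)$ and $\Psi''(E_0)=J\beta(1-\lambda)/2$, where
\begin{equation}\label{eq:params}
\kappa=\frac1{\Delta+E_0},\qquad\gamma=h+R\kappa,\qquad\beta=R\kappa^2,\qquad\lambda=\beta\sum_kB_{1k}(\gamma).
\end{equation}

\begin{myDef}[Regular point]
A triple $(R,\Delta,h)$ with $R,\Delta>0$ is regular if $\Psi$ has a unique global minimizer and $\lambda<1$ there. A pair $(R,\Delta)$ is regular if $(R,\Delta,0)$ is.
\end{myDef}

\subsection{Interpolation and expansion}

Given $E\in[0,\rho]$, $\kappa=1/(\Delta+E)$, and a {\em profile} $(t_{\mu l})\in[0,1]^{M\times N}$, consider the channel
\begin{equation}\label{eq:interp}
\begin{aligned}
y_{\mu j}&=\sum_l\sqrt{t_{\mu l}}F^j_{\mu l}s_{lj}+\sqrt{\sigma_\mu}\,\xi_{\mu j}+z_{\mu j},&\quad \sigma_\mu&=\frac EN\sum_l(1-t_{\mu l}),\\
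\widetilde\y_l&=\sqrt{h_l}\,\s_l+\widetilde\z_l,& h_l&=h+\frac\kappa N\sum_\mu(1-t_{\mu l}),
\end{aligned}
\end{equation}
where the $\xi_{\mu j}$ are additional independent standard Gaussian unknowns. The constant profile $1$ gives the original channel. The {\em data} are the outputs and the matrices.

Replicas $(\bX^a,\boldsymbol\xi^a)$, $a\ge1$, are independent samples from the posterior of $(\bS,\boldsymbol\xi)$. We denote the posterior average by $\langle\cdot\rangle$ and put $\nu=\E\langle\cdot\rangle$. Let $\zeta^a_{\mu j}$ be the value of $z_{\mu j}/\Delta$ implied by replica $a$ and the data. By Bayes' rule, any one replica may be exchanged for the true unknowns without changing the joint law. This is the Nishimori identity. In particular, $x^a_{lj}$ and $\zeta^a_{\mu j}$ are $O_*(1)$. Define
\begin{align*}
q^{ab}_{l,jk}&=x^a_{lj}x^b_{lk}-\ind_{j=k}(\rho-E\,\ind_{a\ne b}),& Q^{ab}_{jk}&=\frac1N\sum_lq^{ab}_{l,jk},\\
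w^{ab}_{\mu,jk}&=\zeta^a_{\mu j}\zeta^b_{\mu k}-\ind_{j=k}(\Delta^{-1}\ind_{a=b}+\kappa\,\ind_{a\ne b}),& W^{ab}_{jk}&=\frac1N\sum_\mu w^{ab}_{\mu,jk}.
\end{align*}
We abbreviate the four indices by $A=(aj,bk)$ and write $r_A=r_{jk}$.

\begin{myLemma}\label{lem:main}
Let $(R,\Delta,h)$ range over a compact set of regular triples, and take $E=E_0$. Then $Q_A=O_*(N^{-1/480})$, uniformly over all constant profiles $t\in[0,1]$.
\end{myLemma}

Section~\ref{sec:proof} proves this lemma. The value of the exponent is immaterial: the Appendix turns any polynomial rate into the following theorem.

\begin{myTheorem}[Free energy and MMSE to all orders]\label{th:main}
The set of regular pairs is open, and for each $\Delta>0$ it contains $(R,\Delta)$ for almost every $R>0$. There are continuous functions $c_p$ and $d_p$ on this set such that, for every $L\ge1$,
\begin{equation}\label{eq:expansion}
I_N=N\Psi(E_0)+\sum_{p=0}^{L-1}\frac{c_p}{N^p}+O(N^{-L}),\qquad
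D_N=E_0+\sum_{p=1}^{L-1}\frac{d_p}{N^p}+O(N^{-L}).
\end{equation}
All terms are evaluated at $(M/N,\Delta)$, and the errors are uniform on compact sets of regular pairs. The first coefficient is
\begin{equation}\label{eq:c0}
c_0=\frac12\log\det\Big(\bI-\beta\bB+\frac\beta2\bK\Big)-\frac14\log\det(\bI-\beta\bB)-\frac\beta4\tr\big[(\bI-\beta\bB)^{-1}(\bU+\bK)\big]-\binom J2G_r,
\end{equation}
where the last term is absent for $J=1$, and
\begin{equation}\label{eq:G}
G_r=\frac14\log(1+2u)+\frac u2+\frac12g(1+v),\qquad
u=\frac{\beta r^2B_{12}}{1-\beta r^2\omega},\quad v=\frac{\beta r^2K_{12}}{1-\beta r^2\omega}.
\end{equation}
The denominators and the arguments of all logarithms are positive. With $c_0$ regarded as a function of $(\gamma,\beta)$,
\begin{equation}\label{eq:d1}
d_1=\frac{2}{J(1-\lambda)}\big(\partial_\gamma c_0+2\kappa\lambda\,\partial_\beta c_0\big).
\end{equation}
\end{myTheorem}

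The correlation enters~\eqref{eq:c0} only through $G_r$, and $G_0=0$. We use superscripts for the two settings.

\begin{myCoro}\label{cor}
Let $J\ge2$. At regular pairs,
\[
I_N^{(1)}-I_N^{(2)}=\binom J2G_1+O(N^{-1}),\qquad
D_N^{(1)}-D_N^{(2)}=\frac{(J-1)\,\Omega}{(1-\lambda)N}+O(N^{-2}),
\]
where $\Omega=\partial_\gamma G_1+2\kappa\lambda\,\partial_\beta G_1$. We have $G_1>0$ unless the coordinates of a super symbol are independent. For the prior~\eqref{eq:BG} with $0<\rho<1$, $\Omega$ is nonzero for almost every $(R,\Delta)$, and it takes each sign on a nonempty open set.
\end{myCoro}

{\bf Remark 1:} Regularity concerns only the global optimum. The theorem therefore applies at regular points of all four performance regions of~\cite{ZBK}, including the region where belief propagation is suboptimal. No expansion is claimed where two optima tie or where the optimum is degenerate.

{\bf Link to SMV:} The case $J=1$ gives the expansion for ordinary CS with any symmetric sub-Gaussian prior. As observed in~\cite{ZBK}, complex CS with a real matrix is MMV-2 with $J=2$, so it is covered as well.

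\section{Proof of Lemma~\ref{lem:main}}\label{sec:proof}

After three preliminary lemmas, we show that $Q$ is small whenever the MMSE is nearly constant around the given parameters. We apply this fact twice, first to obtain the leading term with a rate, and then to prove Lemma~\ref{lem:main}. All estimates are uniform for $M\le CN$, $0\le h\le C$, $\Delta\ge1/C$, and $E\in[0,\rho]$.

{\bf Derivatives in the profile:} Suppose that an expression involves replicas $1,\dots,n_0$, together with two further labels that are summed from $1$ to $n$. For $n\ge n_0$, its posterior average is a polynomial in $n$. We write $[\,\cdot\,]_{n=1}$ for evaluation of this polynomial at $1$. Concretely, a sum over one new label becomes $1-n_0$ times a representative term, and a sum over two distinct new labels becomes $n_0(n_0-1)$ times a representative term. The notation thus stands for a finite linear combination, and involves no analytic continuation. Define the operators
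\[
\mathsf d^a_{\mu j}=\zeta^a_{\mu j}-\Delta^{-1}\frac{\partial}{\partial\zeta^a_{\mu j}},\qquad
\mathsf w_{\mu,A}=\mathsf d^a_{\mu j}\mathsf d^b_{\mu k}-\kappa\,\ind_{a\ne b}\ind_{j=k},
\]
so that $\mathsf w_{\mu,A}1=w_{\mu,A}$.

\begin{myLemma}\label{lem:deriv}
Let $f$ be a polynomial in the variables $x^a_{lj}$ and $\zeta^a_{\mu j}$. Let $\mathcal I$ be the mutual information between $(\bS,\boldsymbol\xi)$ and the data in~\eqref{eq:interp}. Then
\begin{align}
\frac{\partial\nu(f)}{\partial t_{\mu l}}&=\frac1{2N}\,\nu\Big(\Big[\sum_Ar_A\,q_{l,A}\,\mathsf w_{\mu,A}f\Big]_{n=1}\Big),\label{eq:df}\\
\frac{\partial\mathcal I}{\partial t_{\mu l}}&=\frac1{2N}\sum_{j,k}r_{jk}\,\nu\big(w^{21}_{\mu,jk}(q^{11}_{l,jk}-q^{21}_{l,jk})\big)-\frac{J\kappa E}{2N}.\label{eq:dI}
\end{align}
\end{myLemma}

\begin{IEEEproof}
Represent the side channel by $\mathbf b_l=\sqrt{h_l}\,\widetilde\y_l$. Its likelihood relative to $\mathcal N(0,h_l\bI)$ is $\exp(\mathbf b_l\cdot\x_l-h_l\|\x_l\|^2/2)$. Let $Z$ be the full likelihood averaged over the prior. Then $\nu(f)=\int\E_0[Z\langle f\rangle]\,d\y$, where $\E_0$ averages over the Gaussian variables $\sqrt{t_{\mu l}}F^j_{\mu l}$ and $\mathbf b_l\sim\mathcal N(0,h_l\bI)$. We suppress $\mu$ and $l$.

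Any derivative of $Z^n\langle f\rangle$, divided by $Z^n$, is a polynomial in $n$. It can therefore be computed at large integers $n$, where $Z^n\langle f\rangle$ is an integral over $n$ replicas, and then evaluated at $n=1$. At such integers, differentiation in $\sqrt tF^j$, $y_j$, and $b_j$ acts on $f$ as $\sum_ax^a_j\mathsf d^a_j$, $-\sum_a\mathsf d^a_j$, and $\sum_ax^a_j$, respectively. By the Gaussian heat equation, the separate derivatives in $t_{\mu l}$, $\sigma_\mu$, and $h_l$ act as
\[
\frac1{2N}\sum_Ar_A\,x^a_jx^b_k\,\mathsf d^a_j\mathsf d^b_k,\qquad\frac12\sum_{a,j}(\mathsf d^a_j)^2,\qquad\frac12\sum_{a\ne b}\x^a\cdot\x^b.
\]
Combine them with weights $1$, $-E/N$, and $-\kappa/N$. The result differs from the operator in~\eqref{eq:df} by multiples of $\sum_j(\sum_a\mathsf d^a_j)^2$ and $n(n-1)$. The former is a derivative in $\y$ and integrates to zero. The latter vanishes at $n=1$.

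For~\eqref{eq:dI}, first hold $\sigma_\mu$ and $h_l$ fixed, so that $\mathcal I=-\int\E_0[Z\log Z]\,d\y$ up to a constant. Write $\partial_j$ for the derivative in $\sqrt tF^j$. Then $\partial_jZ=Z\langle x_j\zeta_j\rangle$ and $\partial_j\partial_kZ=-\partial_{y_j}(Z\langle x_jx_k\zeta_k\rangle)$. The heat equation and one integration by parts in $y_j$ give the derivative
\[
\frac1{2N}\sum_{j,k}r_{jk}\,\nu\big(\zeta^2_j\zeta^1_k(x^1_jx^1_k-x^2_jx^1_k)\big).
\]
The heat equation also gives $\partial_{\sigma_\mu}\mathcal I=\frac12\sum_j\nu(\zeta^1_j\zeta^2_j)$, and I-MMSE gives $\partial_{h_l}\mathcal I=\frac12\nu(\x^1\cdot(\x^1-\x^2))$. The same weights yield~\eqref{eq:dI}. All integrands are $Z$ times posterior averages of polynomials, possibly with a factor $\log Z$. The Nishimori identity and H\"older's inequality bound their absolute integrals, which justifies these operations.
\end{IEEEproof}

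{\bf Changing one row or column:} The next lemma lets us work with unbounded priors.

\begin{myLemma}\label{lem:transfer}
Let $0<\epsilon\le1/2$. Suppose that an entry of $Q$ or $W$ is $O_*(N^{-\epsilon})$ for a constant profile. If the last row or the last column of the profile is multiplied by $\theta\in[0,1]$, then that entry is $O_*(N^{-\epsilon/2})$, uniformly in $\theta$.
\end{myLemma}

\begin{IEEEproof}
Let $\mathbb P$ and $\mathbb P'$ be the old and new laws. Let $\mathbf d$ be the difference of the noiseless outputs, in units of the noise standard deviation. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we can bound $\|\mathbf d\|^2$ by a constant times
\[
\frac{\|\bS\|^2+\|\boldsymbol\xi\|^2}N+\|\boldsymbol\xi_M\|^2+\sum_j\Big(\sum_lF^j_{Ml}s_{lj}\Big)^2+\|\s_N\|^2\Big(1+\sum_{\mu,j}(F^j_{\mu N})^2\Big).
\]
This is $O_*(1)$. By sub-Gaussianity, for each $L$ it is $O(\log N)$ outside an event of probability $O(N^{-L})$.

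Let $\Lambda$ be the likelihood ratio $d\mathbb P'/d\mathbb P$ of the unknowns and the data. Under $\mathbb P'$ and given $\mathbf d$, $\log\Lambda$ has law $\mathcal N(\|\mathbf d\|^2/2,\|\mathbf d\|^2)$. Hence $\mathbb P'(\Lambda>N^{L'})=O(N^{-L})$ for some $L'$. The likelihood ratio $\Lambda_0$ of the data alone satisfies $\mathbb P'(\Lambda_0<N^{-L})\le N^{-L}$. For the data and two replicas, the ratio is $\Lambda^{(1)}\Lambda^{(2)}/\Lambda_0$, where $\Lambda^{(a)}$ is $\Lambda$ evaluated at replica $a$. Every event $\mathcal A$ determined by these variables therefore obeys
\[
\mathbb P'(\mathcal A)\le N^{2L'+L}\,\mathbb P(\mathcal A)+O(N^{-L}).
\]
Take $\mathcal A$ to be the event that the entry exceeds $N^{-\epsilon/2}$ in absolute value. Its probability decays faster than every power of $N$ under $\mathbb P$, and so also under $\mathbb P'$. The entry is $O_*(1)$, so the Cauchy-Schwarz inequality finishes the argument. In the case of $W$, the definition of $\boldsymbol\zeta^a$ also changes with the profile. That change has norm $O_*(1)$ and alters $W$ by only $O_*(N^{-1/2})$.
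\end{IEEEproof}

{\bf Information densities:} We use two standard inequalities, for $p\ge2$. A smooth function $f$ of a standard Gaussian vector satisfies $\E|f-\E f|^p\le C_p\E\|\nabla f\|^p$~\cite{Pisier}. Martingale differences $X_i$ satisfy $\|\sum_iX_i\|_{L^p}^2\le C_p\sum_i\|X_i\|_{L^p}^2$~\cite{Burkholder}.

\begin{myLemma}\label{lem:density}
Let $\y=\bH\s+\z$, where $\s$ lists the entries of $\bS$ and $\z$ is standard Gaussian. Suppose that $\bH$ has $O(N)$ rows, and consists of rows of the model~\eqref{eq:model} multiplied by bounded constants, together with a deterministic block of bounded operator norm. Then $\imath=\log[p(\y|\s,\bH)/p(\y|\bH)]$ equals $\E\imath+O_*(\sqrt N)$.
\end{myLemma}

\begin{IEEEproof}
We have $\imath=-\psi(\y)-\|\z\|^2/2$, where $\psi(\y)=\log\int e^{-\|\y-\bH\x\|^2/2}dP^{\otimes N}(\x)$. At fixed $\s$, the gradients of $\imath$ in $\z$ and $\bH$ are $\langle\y-\bH\x\rangle-\z$ and $\langle(\y-\bH\x)(\s-\x)^T\rangle$. Their norms are $O_*(\sqrt N)$ and $O_*(N)$ by the Nishimori identity. The matrix $\bH$ is an $O(N^{-1/2})$-Lipschitz function of a standard Gaussian vector. Thus $\imath-\E[\imath|\s]=O_*(\sqrt N)$.

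Resampling $\s_l$ adds $\mathbf d=\bH_l(\s_l'-\s_l)$ to $\y$, where $\bH_l$ comprises the corresponding $J$ columns. The function $\psi(\y)+\|\y\|^2/2$ is convex, so $\imath$ increases by at most $\mathbf d\cdot\E[\z|\y,\bH]+\|\mathbf d\|^2/2$. This is $O_*(1)$, because $\|\bH_l\|$ and $\|\bH_l^T\z\|$ are. The increment has a symmetric law, so its absolute value is also $O_*(1)$. The martingale inequality now gives $\E[\imath|\s]-\E\imath=O_*(\sqrt N)$.
\end{IEEEproof}

{\bf From a flat MMSE to concentration:} We compare information densities with realized squared errors, in the spirit of the pointwise relations of Venkat and Weissman~\cite{VW}. The averaging in Step~1 is the usual online-to-batch conversion~\cite{CCG}.

\begin{myLemma}\label{lem:flat}
Let $N^{-1/10}\le\eta\le1$ and $\ell=\lceil N\eta^2\rceil$. Put $M^-=M-\ell$ if $M\ge\ell$ and $\Delta\le\eta^{-2}$, and $M^-=0$ otherwise. If
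\begin{equation}\label{eq:flat}
D(M^-,h+\eta^5)\le E+C\eta,\qquad D(M,h+\eta^2)\ge E-C\eta,
\end{equation}
then $Q_A=O_*(\sqrt\eta)$ for the constant profile $1$.
\end{myLemma}

\begin{IEEEproof}
Call a vector or matrix {\em admissible} if it is a function of the data and of independent randomness, and has norm $O_*(\sqrt N)$.

{\em Step 1: There is an admissible $\widehat\bS$ with}
\begin{equation}\label{eq:upper}
\|\bS-\widehat\bS\|^2/N\le JE+O_*(\eta).
\end{equation}
If $M^-=0$, take $\widehat\s_l=\E[\s_l|\widetilde\y_l]$. The left side is then $J\mmse(h)+O_*(N^{-1/2})$, and $\mmse(h)\le D(0,h+\eta^5)+O(\eta^5)$.

Otherwise, add noise to the last $\ell$ measurement rows and rescale them, obtaining $\y'_i=\eta\mathbf u_i+\z'_i$ for $i\le\ell$. Here $\mathbf u_i\in\mathbb R^J$ is the noiseless output and $\z_i'$ is standard Gaussian. Let $\mathcal D_i$ consist of the side channel, the first $M^-$ measurements, and $\y_1',\dots,\y_i'$, together with their matrix rows. Put $\widehat\bS_i=\E[\bS|\mathcal D_i]$. The increment of the information density at step $i$ is
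\[
\imath_i=-\log\big\langle\exp(\eta\,\z_i'\cdot\mathbf d-\eta^2\|\mathbf d\|^2/2)\big\rangle,
\]
where the posterior is given $\mathcal D_{i-1}$, and $\mathbf d$ is the noiseless output of a replica minus $\mathbf u_i$. Expanding in the displayed parameter $\eta$ gives
\[
\imath_i=-\eta\,\z_i'\cdot\langle\mathbf d\rangle+\frac{\eta^2}2\Big(\langle\|\mathbf d\|^2\rangle-\big\langle(\z_i'\cdot(\mathbf d-\langle\mathbf d\rangle))^2\big\rangle\Big)+O_*(\eta^3).
\]
Indeed, at each intermediate value $\eta'$, the tilted measure is the posterior after observing $\eta'\mathbf u_i+\z_i'$. The third derivative is then $O_*(1)$ by the Nishimori identity. Averaging over the fresh noise and matrix row yields
\[
\E[\imath_i|\bS,\mathcal D_{i-1}]=\frac{\eta^2}{2N}\|\bS-\widehat\bS_{i-1}\|^2+O_*(\eta^3).
\]
The sum of the $\imath_i$ is a difference of two information densities. By Lemma~\ref{lem:density} and the martingale inequality,
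\[
\frac{\eta^2}{2N}\sum_i\|\bS-\widehat\bS_{i-1}\|^2=\E\sum_i\imath_i+O_*(\sqrt N+\ell\eta^3).
\]
To bound the mean, first reveal an extra side channel of strength $\eta^5$. The chain rule and the Gaussian capacity bound give
\[
\E\sum_i\imath_i\le\tfrac12NJ\rho\,\eta^5+\tfrac12\ell J\eta^2D(M^-,h+\eta^5).
\]
Since $\sqrt N\le N\eta^5\le\ell\eta^3$, convexity proves~\eqref{eq:upper} for $\widehat\bS=\ell^{-1}\sum_i\widehat\bS_{i-1}$.

{\em Step 2: For each fixed unit vector $\mathbf a\in\mathbb R^J$ and each admissible $\mathbf m\in\mathbb R^N$,}
\begin{equation}\label{eq:lower}
\|\bS\mathbf a-\mathbf m\|^2/N\ge E-O_*(\eta).
\end{equation}
Take a fresh observation $\y''=\eta\bS\mathbf a+\z''$ with standard Gaussian noise, and let $\jmath=\log[p(\y''|\bS)/p(\y''|\text{data})]$. This observation is a degraded version of a side channel of strength $\eta^2$. By I-MMSE, $\E\jmath\ge N\eta^2D(M,h+\eta^2)/2$. By Lemma~\ref{lem:density}, $\jmath=\E\jmath+O_*(\sqrt N)$.

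Let $\varphi$ be the density of $\mathcal N(\eta\mathbf m,\bI)$. The ratio $\varphi(\y'')/p(\y''|\text{data})$ has mean one, so the positive part of its logarithm is $O_*(1)$. Consequently
\[
\jmath\le\frac{\eta^2}2\|\bS\mathbf a-\mathbf m\|^2+\eta\,\z''\cdot(\bS\mathbf a-\mathbf m)+O_*(1).
\]
The middle term is $O_*(\sqrt N)$, and~\eqref{eq:lower} follows.

{\em Step 3: Overlaps.} Put $\mathbf T=\bS-\widehat\bS$. Complete $\mathbf a$ to an orthonormal basis, apply~\eqref{eq:lower} in each direction, and compare with~\eqref{eq:upper}. This gives $\|\mathbf T\mathbf a\|^2/N=E+O_*(\eta)$. By polarization, $\mathbf T^T\mathbf T/N=E\bI+O_*(\eta)$. Next apply~\eqref{eq:lower} to $\widehat\bS\mathbf a\pm\sqrt\eta\,\mathbf m$ and expand the square. For every admissible $\mathbf m$, we obtain
\begin{equation}\label{eq:orth}
\mathbf m^T\mathbf T/N=O_*(\sqrt\eta).
\end{equation}
Use~\eqref{eq:orth} for the columns of $\widehat\bS$. Since $\bS^T\bS/N=\rho\bI+O_*(N^{-1/2})$, both $\widehat\bS^T\widehat\bS/N$ and $\bS^T\widehat\bS/N$ equal $(\rho-E)\bI+O_*(\sqrt\eta)$. A replica $\bX$ is admissible, and $(\bX,\widehat\bS)$ has the law of $(\bS,\widehat\bS)$. Hence
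\[
\bX^T\bS/N=\bX^T\widehat\bS/N+\bX^T\mathbf T/N=(\rho-E)\bI+O_*(\sqrt\eta).
\]
The Nishimori identity completes the proof.
\end{IEEEproof}

{\bf The leading term with a rate:} Write $\Phi(R,h)=\min_E\Psi(E)$. The lower bound below is a discrete form of the adaptive interpolation of Barbier and Macris~\cite{BM}.

\begin{myLemma}\label{lem:first}
$I(M,h)/N=\Phi(M/N,h)+O(N^{-1/40})$.
\end{myLemma}

\begin{IEEEproof}
Let $\eta=N^{-1/10}$. If $\Delta>\eta^{-2}$, then $I(M,h)/N$ and $\Phi$ both equal $i(h)+O(\eta^2)$. Assume therefore that $\Delta\le\eta^{-2}$.

For the upper bound, fix $E$ and put $h_m=h+\tau+(M-m)\kappa/N$, where $\tau\ge0$. At MMSE $D$, one more row adds at most $\frac J2\log(1+D/\Delta)\le\frac J2[g(\Delta\kappa)+\kappa D]$ to the information. Together with I-MMSE, this gives
\[
I(m+1,h_{m+1})-I(m,h_m)\le\tfrac J2g(\Delta\kappa)+\tfrac J2\kappa\,[D(m,h_{m+1})-D(m,h_m)].
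\]
By monotonicity, the average of the bracket over $\tau\in[0,N^{-1/2}]$ is $O(N^{-1/2})$. Summing over $m$ gives $I(M,h)\le N\Psi(E)+O(\sqrt N)$.

For the lower bound, start from $h_M=h+\tau$ and define
\[
E_m=D(m,h_m),\qquad\kappa_m=1/(\Delta+E_m),\qquad h_{m-1}=h_m+\kappa_m/N.
\]
The $h_m$ stay bounded, and $dh_m/d\tau\ge1$ by monotonicity of $D$. Consider~\eqref{eq:interp} with $m$ rows and parameters $h_m,E_m$. Raise the last row of the profile from $0$ to $1$, keeping the other rows at $1$. By~\eqref{eq:dI},
\begin{equation}\label{eq:step}
I(m,h_m)=I(m-1,h_{m-1})+\tfrac J2g(\Delta\kappa_m)+\varepsilon_m,
\end{equation}
where $\varepsilon_m$ is the integral of $\frac12\sum_{j,k}r_{jk}\,\nu(w^{21}_{m,jk}(Q^{11}_{jk}-Q^{21}_{jk}))$ along this path. In all cases $\varepsilon_m=O(1)$.

Let $\delta_m(x)=D(m^-,x)-D(m,x+\eta^2)\ge0$. If $\delta_m(h_m)\le\eta$, then~\eqref{eq:flat} holds, and Lemmas~\ref{lem:flat} and~\ref{lem:transfer} give $\varepsilon_m=O(N^{-1/40})$. Thus $|\varepsilon_m|\le C(N^{-1/40}+\delta_m(h_m)/\eta)$. Telescoping in $m$ and in $x$ shows that $\sum_m\int_0^C\delta_m(x)\,dx=O(N\eta^2)$. Since $dh_m/d\tau\ge1$, the average of $\sum_m|\varepsilon_m|$ over $\tau\in[0,\sqrt\eta]$ is $O(N^{39/40}+N\sqrt\eta)$.

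Now sum~\eqref{eq:step}, and let $\bar\kappa$ be the mean of the $\kappa_m$. Convexity of $g$ gives
\[
I(M,h+\tau)+\sum_m|\varepsilon_m|\ge N\,i(h+R\bar\kappa)+\tfrac{MJ}2g(\Delta\bar\kappa)\ge N\Phi(R,h).
\]
Finally, $I(M,h+\tau)\le I(M,h)+O(N\sqrt\eta)$.
\end{IEEEproof}

{\bf Completing the proof of Lemma~\ref{lem:main}:} For $t=0$, $Q$ is an average of independent centered terms, and the claim is immediate. For $t>0$, the signal replicas have the same law as in the original channel with
\[
\Delta_t=\frac{\Delta+(1-t)E_0}t\ge\Delta,\qquad h_t=h+(1-t)R\kappa.
\]
Let $\Psi_t$ be the function~\eqref{eq:Psi} for this channel, and put $\gamma'=h_t+R/(\Delta_t+E)$. Direct substitution gives
\[
\Psi_t(E)-\Psi_t(E_0)=i(\gamma')-i(\gamma)-\frac J2E_0(\gamma'-\gamma)+\frac{JR}2\,g\Big(1+\frac{\gamma'-\gamma}{tR\kappa}\Big).
\]
The range of $\gamma'$ is contained in its range for $t=1$, and $g(1+x/t)\ge g(1+x)$. Regularity and compactness therefore imply
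\begin{equation}\label{eq:growth}
\Psi_t(E)-\Psi_t(E_0)\ge c(\gamma'-\gamma)^2
\end{equation}
with a uniform $c>0$.

Take $\eta=N^{-1/240}$, and let $I,D,\Phi$ refer to noise variance $\Delta_t$. Moving $(R,h_t)$ by $O(\eta^2)$ changes $\Psi_t$ and $\gamma'$ by $O(\eta^2)$, uniformly in $E$. By~\eqref{eq:growth}, every minimizer at the new parameters has $\gamma'=\gamma+O(\eta)$. For $R'$ and $h'<h''$ in this neighborhood, evaluate each of the two potentials at the minimizer of the other. Since $i'(\gamma)=JE_0/2$, we get
\[
\Phi(R',h'')-\Phi(R',h')=\tfrac J2(h''-h')(E_0+O(\eta)).
\]
Lemma~\ref{lem:first} allows us to replace $\Phi$ by $I/N$ at a cost of $O(\eta^6)$. Use the interval $[h_t,h_t+\eta^5]$ with $M-\ell$ rows, and the interval $[h_t+\eta^2,h_t+2\eta^2]$ with $M$ rows. I-MMSE and monotonicity then give~\eqref{eq:flat} with $E=E_0$, provided $M^-=M-\ell$.

For large $N$, the only other possibility is $\Delta_t>\eta^{-2}$ and $M^-=0$. In that case $0\le\gamma-h_t\le R\eta^2$, so the first inequality in~\eqref{eq:flat} follows from $\mmse(\gamma)=E_0$. The proof of the second is unchanged. Lemma~\ref{lem:flat} now gives $Q_A=O_*(N^{-1/480})$. \hfill$\blacksquare$

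\section{Comparison of the MMV Settings}\label{sec:compare}

The two formulas in Corollary~\ref{cor} follow from Theorem~\ref{th:main} by subtraction. This section proves the assertions about signs.

\subsection{Mutual information}

Every term of $G_1$ is nonnegative, and $G_1>0$ if $B_{12}>0$. The matrix $\bV$ is the Hessian of the log-Laplace transform of $e^{-\gamma\|\s\|^2/2}dP(\s)$. If $B_{12}=0$, then by symmetry and continuity all off-diagonal entries of this Hessian vanish identically. The transform then factorizes, so $P$ is a product measure. The prior~\eqref{eq:BG} with $0<\rho<1$ is not a product measure, because its coordinates vanish together.

\subsection{MMSE}

For the prior~\eqref{eq:BG}, let $\mathbf g$ be the single-letter output multiplied by $\sqrt{\gamma/(1+\gamma)}$. Its law is $\rho\,\mathcal N(0,\gamma\bI)+(1-\rho)\,\mathcal N(0,\frac\gamma{1+\gamma}\bI)$, and
\[
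\bV=\frac{\varpi\bI+\varpi(1-\varpi)\mathbf g\mathbf g^T}{1+\gamma},\qquad
\varpi=\Big[1+\frac{1-\rho}\rho(1+\gamma)^{J/2}e^{-\|\mathbf g\|^2/2}\Big]^{-1}.
\]
Thus $0<B_{12}(\gamma)\le\gamma^2$. Also $B_{12}\le B_{11}\le3/\gamma^2$, since $\gamma V_{11}$ is the posterior variance of $\widetilde z_1$. So $B_{12}$ tends to zero at both ends of $(0,\infty)$, and $B_{12}'$ takes both signs. For complex $\gamma$ near the positive axis we have $|\varpi|\le1$, so the integral over $\mathbf g$ that defines $B_{12}$ is analytic. Hence the zeros of $B_{12}'$ are isolated.

Use $(\gamma,\kappa)$ as parameters, with $R=\gamma/\kappa$, $\Delta=1/\kappa-\mmse(\gamma)$, and $\beta=\gamma\kappa$. For fixed $\gamma$, formula~\eqref{eq:G} shows that $\Omega$ is a rational function of $\kappa$, and that
\[
\Omega=\gamma B_{12}'(\gamma)\,\kappa+O(\kappa^2),\qquad\kappa\to0.
\]
By Fubini's theorem its zero set has measure zero. So does the image of this set under the smooth map to $(R,\Delta)$.

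For fixed $\gamma$ and small $\kappa$, the map $E\mapsto\mmse(R/(\Delta+E))$ has derivative $O(\kappa)$. The pair $(R,\Delta)$ is then regular with $E_0=\mmse(\gamma)$. If $B_{12}'(\gamma)\ne0$, its sign is that of $\Omega$ for small $\kappa$. Continuity completes the proof of Corollary~\ref{cor}. \hfill$\blacksquare$

{\bf Remark 2:} A Gaussian signal provides a check. For $J=1$ and $\rho=1$, we have $\bU=\bK=0$, so $c_0=\frac14\log(1-\lambda)$ and $d_1=\lambda E_0(1-\kappa E_0)/(1-\lambda)^2$. If $R>1$ and $\Delta\to0$, then $d_1/\Delta\to(R-1)^{-2}$. This agrees with the exact least squares error $\Delta N/(M-N-1)$.

\section{Conclusion}\label{sec:conclusion}

At every regular point, the replica formula for MMV is the first term of a complete asymptotic expansion, and the same holds for the MMSE. The correlation between the measurement matrices is invisible in the limit but enters the first correction explicitly. For jointly sparse Bernoulli-Gaussian signals, sharing a matrix costs a positive constant in mutual information, while its effect on the MMSE has order $1/N$ and can have either sign. The expansions are asymptotic, and we have made no attempt to optimize the constants in their remainders.

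\appendix

This appendix proves Theorem~\ref{th:main}.

{\bf Regular points:} The function $\Psi$ and its first two derivatives depend continuously on the parameters. Hence the regular triples form a relatively open set, on which $E_0$ is smooth by the implicit function theorem.

Fix $\Delta$ and $h=0$. The function $\Phi(R,0)$ is concave, being a minimum of concave functions. At any minimizer, $\partial_R\Psi=\frac J2\log(1+E_0/\Delta)$. The minimizer is therefore unique wherever $\Phi$ is differentiable, which excludes only countably many $R$. If $\lambda=1$, then $R$ is a critical value of $\gamma\mapsto\gamma(\Delta+\mmse(\gamma))$, whose derivative is $(1-\lambda)/\kappa$. Such values have measure zero by Sard's theorem.

From now on, $(R,\Delta,h)$ lies in a compact set of regular triples, $E=E_0$, and $\nu$ refers to a constant profile $t$. At $t=0$ we have $\mathcal I=Ni(\gamma)+\frac{MJ}2\log(1+E_0/\Delta)$. Integrating~\eqref{eq:dI} and using the Nishimori identity give the exact formulas
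\begin{align}
I(M,h)&=N\Psi(E_0)+\frac N2\int_0^1\sum_{j,k}r_{jk}\,\nu\big(W^{21}_{jk}(Q^{11}_{jk}-Q^{21}_{jk})\big)\,dt,\label{eq:sumrule}\\
D(M,h)&=E_0+\nu(Q^{11}_{11}-Q^{21}_{11})\big|_{t=1}.\label{eq:Drule}
\end{align}
It suffices to expand the moments of $Q$ and $W$, uniformly in $t$.

{\bf A linear operator:} View arrays indexed by $A$, for $n$ replicas, as symmetric $nJ\times nJ$ matrices $\bY$ with $n\times n$ blocks $\bY_{jk}$. Let $\mathsf r$ multiply each block by $r_{jk}$. Let $\mathsf P$ replace each block by $\Pi\bY_{jk}\Pi$, where $\Pi=\bI_n-\mathbf 1\mathbf 1^T/n$. Let $(\Gamma\bY)_A=\sum_{A'}\Gamma_{AA'}Y_{A'}$, where $\Gamma_{AA'}=\E[q_Aq_{A'}]$ is computed from replicas of the single-letter channel at $\gamma$. Define
\[
\mathsf T_n=\tfrac\beta2\,\Gamma\,\mathsf r\,\mathsf P\,\mathsf r.
\]
Its nonzero eigenvalues are those of $\mathsf A_n=\frac\beta2\mathsf P\mathsf r\Gamma\mathsf r\mathsf P$. We find them, for $n\ge4$, by the decomposition of de Almeida and Thouless~\cite{AT}.

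The projection $\Pi$ removes the posterior mean, so we may center the replicas. Their conditional fourth moments are then the sum over the three pairings, plus a fourth cumulant when all replica labels coincide. By sign symmetry, each coordinate index must occur an even number of times. For $\bY=\mathsf P\bY$ and $j\ne k$, this gives
\begin{align*}
(\mathsf A_n\bY)_{jj}&=\beta\sum_m\Big[B_{jm}\bY_{mm}+\tfrac12U_{jm}\tr(\bY_{mm})\Pi+\tfrac12K_{jm}\Pi\diag(\bY_{mm})\Pi\Big],\\
(\mathsf A_n\bY)_{jk}&=\beta r^2\Big[(\omega-B_{12})\bY_{jk}+B_{12}\bY_{jk}^T+B_{12}\tr(\bY_{jk})\Pi+K_{12}\Pi\diag(\bY_{jk})\Pi\Big].
\end{align*}
Let $\mathbf e_a$ be the columns of $\Pi$. The Gram matrix of the matrices $\mathbf e_a\mathbf e_a^T$ is $(1-2/n)\bI+\mathbf 1\mathbf 1^T/n^2$. Hence, on projected blocks, the map $\bY\mapsto\Pi\diag(\bY)\Pi$ has eigenvalue $1-1/n$ on $\Pi$, eigenvalue $1-2/n$ on an $(n-1)$-dimensional space of traceless symmetric matrices, and eigenvalue zero on the orthogonal complement. On the range of $\mathsf P$, the spectrum of $\mathsf A_n$ is therefore
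\[
\begin{array}{c|c|c}
\text{multiplicity}&\text{diagonal blocks: eigenvalues of}&\text{each pair }j<k\\ \hline
n(n-3)/2&\beta\bB&\beta r^2\omega\\[2pt]
n-1&\beta\big(\bB+\frac{n-2}{2n}\bK\big)&\beta r^2\big(\omega+\frac{n-2}nK_{12}\big)\\[2pt]
1&\beta\big(\bB+\frac{n-1}2\bU+\frac{n-1}{2n}\bK\big)&\beta r^2\big(\omega+(n-1)B_{12}+\frac{n-1}nK_{12}\big)\\[2pt]
(n-1)(n-2)/2&\text{none}&\beta r^2(\omega-2B_{12})
\end{array}
\]
The matrices $\bB,\bU,\bK$ are permutation invariant and hence commute. The eigenvalues in the table are thus rational functions $\alpha_i(n)$, with polynomial multiplicities $m_i(n)$.

{\bf Stability:} We claim that
\begin{equation}\label{eq:stable}
\alpha_i(1)<1\quad\text{for every }i.
\end{equation}
The matrix $\beta\bB$ has nonnegative entries and row sums $\lambda$, so $\beta\bB\preceq\lambda\bI$. Also $\beta\omega\le\beta(B_{11}+B_{12})\le\lambda$. Only the second row of the table remains.

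Let $\bar\z$ be the posterior mean of $\widetilde\z$ in the single-letter channel. Differentiating $V_{jk}$ twice in the output gives $\gamma$ times a fourth cumulant. Gaussian integration by parts therefore yields
\[
\gamma\,\E\operatorname{cum}(s_j,s_k,s_{j'},s_{k'})=\E\big[V_{jk}(\widetilde z_{j'}\widetilde z_{k'}-\ind_{j'=k'})\big]=\E\big[V_{jk}(\gamma V_{j'k'}+\bar z_{j'}\bar z_{k'}-\ind_{j'=k'})\big].
\]
Take $(j',k')=(j,k)$. The matrix $(V_{jk}\bar z_j\bar z_k)$ is positive semidefinite, so $\gamma\bK\succeq\gamma\bB-E_0\bI$. Combining the different pairings of $(1,1,2,2)$ gives
\[
2\gamma K_{12}=\gamma\omega-E_0+\tfrac12\E\big[V_{11}\bar z_2^2+2V_{12}\bar z_1\bar z_2+V_{22}\bar z_1^2\big]\ge\gamma\omega-E_0.
\]
Since $\beta/\gamma\le\kappa$, both $\beta(\omega-K_{12})$ and the eigenvalues of $\beta(\bB-\bK/2)$ are at most $(\lambda+\kappa E_0)/2<1$. This proves~\eqref{eq:stable}, and with it the positivity statements in the theorem.

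{\bf Removing one measurement:} A {\em monomial} is $N^{-p}$ times a product of $d$ entries of $Q$ and $W$. Its {\em order} is $d+2p$. A {\em series} is a formal sum with finitely many monomials of each order, whose coefficients are continuous functions of $(R,\Delta,h,t)$. The symbol $\sim$ means that, for each $L$, all sufficiently long truncations agree up to a uniform $O(N^{-L})$. Put $\epsilon=1/960$.

Let $\phi$ be a product of $d-1$ entries. We show that
\begin{equation}\label{eq:row}
\nu(W_A\phi)\sim t\beta\,\nu\big([(\mathsf P\mathsf rQ)_A\,\phi]_{n=1}\big)+\nu(\text{rest}).
\end{equation}
Here and below, ``rest'' denotes a series whose monomials have order at least $d$, and in which every monomial of order exactly $d$ has $p\ge1$.

Multiply the last row of the profile by $\theta$, and call the resulting expectation $\nu_\theta$. By~\eqref{eq:df}, $\partial_\theta\nu_\theta(f)=\nu_\theta(\mathcal Lf)$, where
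\[
\mathcal Lf=\frac t2\Big[\sum_Ar_AQ_A\,\mathsf w_{M,A}f\Big]_{n=1}.
\]
We apply $\mathcal L$ to monomials multiplied by polynomials in the variables $\zeta^a_{Mj}$, which are assigned order zero. It adds one factor of $Q$, and its derivatives can replace factors of $W$ by $N^{-1}$ times such polynomials. It thus raises the order and never raises the degree in $W$. By Lemmas~\ref{lem:main} and~\ref{lem:transfer}, $Q=O_*(N^{-\epsilon})$ under every $\nu_\theta$, and all other factors are $O_*(1)$. Taylor's formula in $\theta$ gives $\nu_1(f)\sim\nu_0(e^{\mathcal L}f)$.

At $\theta=0$, the variables $\zeta^a_{Mj}$ are independent of $Q$ and of $W'=W-w_M/N$. They are centered Gaussian and independent for different $j$, with variance $1/\Delta$ and covariance $\kappa$ between replicas. Substitute $W=W'+w_M/N$ and average over them. This produces a series $\mathcal Sf$ such that
\[
\nu_1(f)\sim\nu_0\big((\mathcal Sf)(Q,W')\big).
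\]
Let $\mathcal S_0$ be the restriction of $\mathcal S$ to monomials without extra factors $\zeta^a_{Mj}$. It is the identity plus an operator that raises the order. Its Neumann series therefore defines a formal inverse, and
\begin{equation}\label{eq:invert}
\nu_1(f)\sim\nu_1(\mathcal S_0^{-1}\mathcal Sf).
\end{equation}
The truncations are legitimate because the degree in $W$ stays bounded, so that terms of high order contain many factors of $Q$ or $1/N$.

By symmetry between rows, $\nu(W_A\phi)=R\,\nu(w_{M,A}\phi)$. Apply~\eqref{eq:invert} to $f=w_{M,A}\phi$. The term of order $d-1$ vanishes, since $\nu_0(w_{M,A})=0$. For the Gaussian variables just described, integration by parts gives $\E[\mathsf d^a_jf]=\kappa\sum_{b\ne a}\E[\partial f/\partial\zeta^b_j]$. Using this twice shows that
\[
\frac12\sum_{A'}Y_{A'}\,\nu_0(\mathsf w_{M,A'}w_{M,A})=\kappa^2\big((\bI-\mathbf 1\mathbf 1^T)\bY_{jk}(\bI-\mathbf 1\mathbf 1^T)\big)_{ab}.
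\]
At $n=1$, the right side agrees with $\kappa^2(\mathsf P\bY)_A$. This identifies the term with order $d$ and $p=0$, and proves~\eqref{eq:row}.

Every monomial on the right of~\eqref{eq:row} has smaller degree in $W$ than the left side, and at least the same order. Starting from Lemma~\ref{lem:main}, induction on this degree shows that a monomial of order $k$ has expectation $O(N^{-2\epsilon k})$. Even powers give $W=O_*(N^{-2\epsilon})$. By Lemma~\ref{lem:transfer}, both $Q$ and $W$ are $O_*(N^{-\epsilon})$ when the last column of the profile is modified.

{\bf Removing one super symbol:} The companion identity is
\begin{equation}\label{eq:col}
\nu(Q_A\phi)\sim\frac t2\,\nu\big([(\Gamma\mathsf rW)_A\,\phi]_{n=1}\big)+\nu(\text{rest}).
\end{equation}
To prove it, multiply the last column of the profile by $\theta$. The derivative is now given by
\[
\mathcal Lf=\frac t2\Big[\sum_Ar_A\,q_{N,A}\,\frac1N\sum_\mu\mathsf w_{\mu,A}f\Big]_{n=1},
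\]
and the variables $q_{N,A}$ are assigned order zero.

This operator also raises the order. To see this, note that $N^{-1}\sum_\mu\zeta^a_{\mu j}\zeta^b_{\mu k}$ is an affine function of $W$. The chain rule then writes $N^{-1}\sum_\mu\mathsf w_{\mu,A}f$ as $W_Af$, plus $N^{-1}$ times first derivatives of $f$ in $W$, plus $N^{-2}$ times second derivatives. The coefficients of these derivatives are affine in $W$.

At $\theta=0$, the last super symbol is independent of $W$ and of $Q'=Q-q_N/N$. It is observed through the single-letter channel at $\gamma$. Thus $\nu_0(q_{N,A})=0$, because $E_0=\mmse(\gamma)$, and $\nu_0(q_{N,A}q_{N,A'})=\Gamma_{AA'}$. Repeat the argument for~\eqref{eq:invert}, now substituting $Q=Q'+q_N/N$. The truncations are legitimate because every term of order $k$ is $O_*(N^{-\epsilon k})$. Applying the result to $\nu(Q_A\phi)=\nu(q_{N,A}\phi)$ proves~\eqref{eq:col}.

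For later use, take $\phi=Q_{A'}$. The part of the rest with order two is then zero in~\eqref{eq:row}, and is $\Gamma_{AA'}/N$ in~\eqref{eq:col}.

{\bf Expansion to all orders:} Suppose that $\phi$ involves replicas $1,\dots,n_0$. The arrays $(\nu(Q_A\phi))_A$ and $(\nu(W_A\phi))_A$ belong to the space $\mathcal V$ of symmetric arrays that are invariant under permutations of the remaining labels. This space is finite-dimensional, and does not depend on $n$ once $n\ge n_0+2$. On it, $\Gamma$, $\mathsf P$, and $\mathsf T_n$ are matrices whose entries are polynomials in $n$ and $1/n$. Equations~\eqref{eq:row} and~\eqref{eq:col} form a linear system involving these matrices at $n=1$. Eliminating $W$ leaves the matrix $\bI-t^2\mathsf T_1$.

On $\mathcal V$, the identity
\[
\Big(\mathsf T_n\prod_i\big(\mathsf T_n-\alpha_i(n)\bI\big)\Big)^{\dim\mathcal V}=0
\]
holds for all large integers $n$. Its entries are rational in $n$, so it also holds at $n=1$. By~\eqref{eq:stable}, $\bI-t^2\mathsf T_1$ is invertible for all $t\in[0,1]$. Its inverse is continuous in the parameters.

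Solving the system expresses the expectation of any product of $d\ge1$ entries as the expectation of a rest. This substitution never lowers the order $d+2p$, and it strictly increases $d+3p$. Any monomial has expectation $O(N^{-\epsilon(d+3p)})$. After finitely many substitutions, only pure powers of $1/N$ and an error $O(N^{-L})$ remain. For every product $f$ of $d$ entries, we have thus shown that
\begin{equation}\label{eq:moments}
\nu(f)=\sum_{d/2\le p<L}a_p(f)N^{-p}+O(N^{-L})
\end{equation}
uniformly, with coefficients continuous in $(R,\Delta,h,t)$. The coefficients do not depend on $L$: they are determined by~\eqref{eq:moments} for rational $R$, and by continuity otherwise. Substituting into~\eqref{eq:sumrule} and~\eqref{eq:Drule} proves~\eqref{eq:expansion}, and its analogue for regular triples with $h>0$.

{\bf Evaluating $c_0$:} By~\eqref{eq:moments}, monomials of order at least three contribute $O(N^{-2})$. Solve the linear system with $\phi=Q_{A'}$. The coefficient of $1/N$ in $\nu(W_AQ_{A'})$ is the value at $n=1$ of the rational function $\Theta_{AA'}$, where
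\[
\Theta=t\beta\,\mathsf P\mathsf r\,(\bI-t^2\mathsf T_n)^{-1}\Gamma.
\]
For fixed parameters the inverse exists at all large integers $n$, because no $1-t^2\alpha_i(n)$ vanishes identically. At these integers, the factor $\mathsf P$ gives $\sum_a\Theta_{(aj,bk),A'}=0$. Replica symmetry of the array $\Theta$ then yields
\[
\tr(\mathsf r\Theta)=-n(n-1)\sum_{j,k}r_{jk}\big[\Theta_{(2j,1k),(1j,1k)}-\Theta_{(2j,1k),(2j,1k)}\big].
\]
At $n=1$, the sum on the right is the coefficient of $1/N$ in the integrand of~\eqref{eq:sumrule}. On the other hand,
\[
\tr(\mathsf r\Theta)=\sum_i\frac{2t\,m_i(n)\alpha_i(n)}{1-t^2\alpha_i(n)}.
\]
The two right sides are rational in $n$, so they agree identically. Near $n=1$, the second equals $-\partial_t\mathcal G$, where
\[
\mathcal G(n,t)=\sum_im_i(n)\log\big(1-t^2\alpha_i(n)\big).
\]
The table shows that $\mathcal G(1,t)=0$. The required coefficient is therefore $\partial_n\partial_t\mathcal G(1,t)$, and $c_0=\frac12\partial_n\mathcal G(1,1)$.

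At $n=1$, the four multiplicities are $-1,0,1,0$, and their derivatives are $-\frac12,1,0,-\frac12$. The diagonal blocks give the first three terms of~\eqref{eq:c0}. Each pair $j<k$ gives
\[
\frac12\Big[-\frac12\log(1+2u)+\log(1+v)-u-v\Big]=-G_r.
\]
This proves~\eqref{eq:c0}, also for $h>0$.

{\bf Evaluating $d_1$:} Fix a regular pair with rational $R$. For small $h$, insert the two uniform expansions into
\[
I(M,h)-I(M,0)=\frac{NJ}2\int_0^hD(M,x)\,dx.
\]
Comparing constant terms gives $d_1=\frac2J\,dc_0/dh$ at $h=0$. Differentiating~\eqref{eq:params} together with $E_0=\mmse(\gamma)$ gives
\[
\frac{d\gamma}{dh}=\frac1{1-\lambda},\qquad\frac{d\beta}{dh}=\frac{2\kappa\lambda}{1-\lambda}.
\]
This proves~\eqref{eq:d1} for rational $R$, and continuity extends it to all regular pairs. \hfill$\blacksquare$

\end{document}
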